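\documentclass[10pt,aps,pre,onecolumn]{revtex4-1}
\usepackage{amssymb,amsmath,bm}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Size-independent relaxation time of an irreversible random walk\\
with skew detailed balance conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The irreversible Metropolis-Hastings algorithm with the skew detailed
balance condition is known to shorten the relaxation time of the random
walk on a circle of $\Omega$ sites from order $\Omega^2$ to order $\Omega$.
Here the relaxation time is defined by the second-largest eigenvalue in
absolute value. We show that site-dependent parameters in the same
algorithm make it independent of $\Omega$. For the uniform target and
transition rate $\alpha$, an explicit choice leaves only the eigenvalues
$1$, $1-\alpha/2$, and $1-\alpha$, and we prove that the value $1-\alpha/2$
is optimal among all choices of the parameters as $\Omega\to\infty$.
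An exact reduction to two biased walks also gives a bounded relaxation time
for every target with a log-concave cumulative distribution, for the
Boltzmann weight of any fixed continuously differentiable periodic
potential, and for a class of moderately disordered targets. In these cases
a total-variation error $\epsilon$ is reached in
$O(\Omega+\log(1/\epsilon))$ steps.
\end{abstract}

\maketitle

\section{Introduction}

A Markov-chain Monte Carlo method with local moves and the detailed balance
condition typically explores its state space by diffusion. Lifting
suppresses this diffusion by attaching a direction of motion to each state.
Diaconis, Holmes, and Neal showed that two copies of a path of $\Omega$
sites suffice to reduce the mixing time from order $\Omega^2$ to order
$\Omega$~\cite{DHN}. Chen, Lov\'asz, and Pak showed that a lift can gain
essentially no more than such a square root in the mixing time~\cite{CLP}.

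Turitsyn, Chertkov, and Vucelja formulated two-copy lifts in terms of the
skew detailed balance condition (SDBC)~\cite{TCV}. On this basis Sakai and
Hukushima gave a general irreversible Metropolis-Hastings (IMH) algorithm,
whose parameters are a skewness function and the probabilities of flipping
the direction~\cite{SH}. They diagonalized it for the uniform random walk
on a circle with site-independent parameters. In the two families that they
optimized, the shortest relaxation time is of order $\Omega$. They left open
which choice of the skewness function is the most efficient.

The same ballistic scale appears in other work. Spectral gaps of order
$1/\Omega$ were found for optimized lifts of the path and the circle in
Refs.~\cite{GO,DM}, and for the flat and square-wave targets on a lifted
path in Ref.~\cite{RMK}. Quadratic accelerations in the nonasymptotic $L^2$
sense have been proved for persistent walks on discrete tori~\cite{EL} and
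for bounded Lipschitz potentials on a continuous torus~\cite{Dubail}. For a
continuum model in which only the flip rate varies in space, Dietert and
Evans report that a constant rate is the best one~\cite{DE}.

In this paper, we optimize the IMH algorithm on the circle over all of its
parameters, keeping two copies and nearest-neighbor moves. For the uniform
target, the optimal relaxation time turns out to converge to a finite
constant as $\Omega\to\infty$, and we determine this constant. At the
transition rate used in Ref.~\cite{SH}, the relaxation time drops from about
$0.64\,\Omega$ to $3.47\ldots$. We also obtain a bounded relaxation time for
three classes of nonuniform targets, one of which contains smooth multimodal
distributions. There is no conflict with Ref.~\cite{CLP}, because the
eigenvalues of an irreversible chain do not control its initial transient
(see Ref.~\cite{MS} for other examples). At a fixed accuracy $\epsilon$ the
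uniform walk still needs order $\Omega$ steps. What changes is that the cost
$\Omega\log(1/\epsilon)$ becomes $\Omega+\log(1/\epsilon)$.

The simplest member of our family, which has no backward moves, has
relatives in other fields. Its flip probability for the uniform target is a
lattice version of the $1/x$ damping that Castro and Cox used to obtain
arbitrarily fast decay of a string~\cite{CC}. Its acceptance probabilities
$i/(i+1)$ occur in perfect shuffles by lazy swaps~\cite{AH}. Algebraically,
the collapse of its spectrum is an instance of the observation of Ishiwata
and Muroya that over-relaxation of a tridiagonal system becomes nilpotent
when the parameters are the reciprocal Gaussian pivots~\cite{IM}. That choice
defines a stochastic matrix only for a restricted class of targets. The two
main ingredients added here are a solvable family with backward moves, which
reaches targets outside this class, and a matching bound on all IMH chains
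for the uniform target.

Section~\ref{sec:sdbc} fixes the model and the measures of efficiency.
The solvable family is constructed in Sec.~\ref{sec:imh} and evaluated in
Sec.~\ref{sec:perf}, and Sec.~\ref{sec:sum} discusses the scope of the
results. The longer proofs are given in three appendices.

\section{Markov Chain with the Skew Detailed Balance Condition}
\label{sec:sdbc}

\subsection{Setup}

Let $i=1,\ldots,\Omega$, with $\Omega\ge3$, label the sites of a circle, so
that site $0$ is site $\Omega$. The target
$\bm\pi=(\pi_1,\ldots,\pi_\Omega)$ is a positive probability vector with
extreme entries $\pi_{\min}$ and $\pi_{\max}$. Fix a transition rate
$0<\alpha<1$ and put $p\equiv\alpha/2$. The reversible chain $\mathsf T$ is
the Metropolis walk
\begin{align}
T_{i,i\pm1}=p\min\{1,\pi_{i\pm1}/\pi_i\},
\end{align}
which otherwise stays at $i$. For $\pi_i=1/\Omega$ it is the walk of
Ref.~\cite{SH}.

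Following Ref.~\cite{SH}, an \emph{IMH chain} is a stochastic matrix
$\tilde{\mathsf T}$ on the states $(i,\sigma)$, $\sigma=\pm$, of the
following form. It moves from $(i,\pm)$ to $(j,\pm)$, $j\ne i$, with
probability
\begin{align}
T^{(\pm)}_{ij}=\frac{1+\Delta^{(\pm)}_{ij}}2\,T_{ij},\qquad
|\Delta^{(\pm)}_{ij}|\le1,\qquad \Delta^{(+)}_{ij}=\Delta^{(-)}_{ji}.
\end{align}
It flips from $(i,\pm)$ to $(i,\mp)$ with probability $\Lambda_i^{(\pm)}$,
where
\begin{align}
\Lambda_i^{(+)}+\sum_{j\ne i}T^{(+)}_{ij}
=\Lambda_i^{(-)}+\sum_{j\ne i}T^{(-)}_{ij},
\label{eq:balance}
\end{align}
and it does not move in the remaining cases. Such a chain satisfies the SDBC
$\pi_iT^{(+)}_{ij}=\pi_jT^{(-)}_{ji}$ and preserves
$\tilde\pi_{(i,\sigma)}=\pi_i/2$. Choosing the skewness function $\Delta$ is
the same as choosing flows $0\le a_i,b_i\le\min\{\pi_i,\pi_{i+1}\}$, through
\begin{align}
\pi_iT^{(+)}_{i,i+1}=\pi_{i+1}T^{(-)}_{i+1,i}=p\,a_i,\qquad
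\pi_{i+1}T^{(+)}_{i+1,i}=\pi_iT^{(-)}_{i,i+1}=p\,b_i .
\label{eq:flows}
\end{align}
We call $a_i$ the forward flow and $b_i$ the backward flow.

\subsection{Eigenvalues and efficiency}

Let $\eta$ be the largest absolute value among the eigenvalues of
$\tilde{\mathsf T}$ after one copy of the eigenvalue $1$ is removed. The
relaxation time is
\begin{align}
\tau_{\rm relax}=-\frac1{\log\eta}.
\end{align}
Write $\langle f\rangle$ for the average of a function $f$ under
$\tilde{\bm\pi}$. The worst total-variation distance after $n$ steps is
\begin{align}
d(n)=\max_{0\le f\le1}\ \max_{i,\sigma}
\bigl|(\tilde{\mathsf T}^nf)(i,\sigma)-\langle f\rangle\bigr|,
\end{align}
and $t_{\rm mix}(\epsilon)$ is the first $n$ with $d(n)\le\epsilon$.
Evaluating a mean-zero eigenfunction where its absolute value is largest
gives the standard bound
\begin{align}
d(n)\ge\eta^n/2 .
\label{eq:dlower}
\end{align}

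\section{Irreversible Metropolis-Hastings Algorithm with
Site-Dependent Skewness}
\label{sec:imh}

\subsection{Choice of the transition matrix}

Let $M_0=0$, $M_i=\pi_1+\cdots+\pi_i$, and $m_i=M_{i-1}/M_i$. Given numbers
$\beta_1,\ldots,\beta_\Omega\in[0,1]$ with $\beta_1=\beta_\Omega=1$, put
\begin{align}
a_{i-1}=\beta_i\,m_i\pi_i,\qquad b_i=(1-\beta_i)\,\frac{\pi_i}{m_i}
\qquad(2\le i\le\Omega),
\label{eq:ab}
\end{align}
and $a_0=a_\Omega=b_1=0$. Since also $b_0=b_\Omega=0$, the bond between
$\Omega$ and $1$ carries no flow. We call $(\beta_i)$ \emph{admissible} if
\begin{align}
a_{i-1}+b_i\le\pi_i\quad\text{and}\quad a_i+b_{i-1}\le\pi_i
\qquad(1\le i\le\Omega).
\label{eq:adm}
\end{align}
In this case the following rules define a stochastic matrix $\mathsf P$.
\begin{itemize}
\item From $(i,+)$, go to $(i+1,+)$ with probability $a_i/\pi_i$, to
$(i-1,+)$ with probability $b_{i-1}/\pi_i$, and otherwise to $(i,-)$.
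\item From $(i,-)$, go to $(i-1,-)$ with probability $a_{i-1}/\pi_i$, to
$(i+1,-)$ with probability $b_i/\pi_i$, and otherwise to $(i,+)$.
\end{itemize}
Our transition matrix is
\begin{align}
\tilde{\mathsf T}=(1-p)\,\mathsf I+p\,\mathsf P .
\label{eq:T}
\end{align}
It is an IMH chain. Indeed, Eq.~(\ref{eq:adm}) gives
$a_i,b_i\le\min\{\pi_i,\pi_{i+1}\}$, and both sides of
Eq.~(\ref{eq:balance}) equal $p$.

\subsection{Eigenvalues of the extended transition matrix}

Define tridiagonal matrices $\mathsf U$ on $\{1,\ldots,\Omega-1\}$ and
$\mathsf D$ on $\{2,\ldots,\Omega\}$, with zero diagonal, by
\begin{align}
U_{i,i+1}=\beta_i,\quad U_{i,i-1}=1-\beta_i,\qquad
D_{i,i-1}=\beta_i,\quad D_{i,i+1}=1-\beta_i .
\end{align}
Entries with an index outside the stated range are omitted. Thus $\mathsf U$
describes a walk that is absorbed at $\Omega$, and $\mathsf D$ a walk with
the opposite bias that is absorbed at $1$.

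\begin{theorem}\label{th:red}
Let $\bm\pi$ be a target and let $(\beta_i)$ be admissible for it. Then
\begin{align}
\det(\lambda\mathsf I-\mathsf P)=(\lambda^2-1)
\det(\lambda\mathsf I-\mathsf U)\det(\lambda\mathsf I-\mathsf D).
\label{eq:char}
\end{align}
If $\beta_i\ge(1+\kappa)/2$ for all $i$, where $0<\kappa\le1$, the chain in
Eq.~(\ref{eq:T}) satisfies
\begin{align}
\eta&\le1-p\bigl(1-\sqrt{1-\kappa^2}\bigr),
\label{eq:eta}\\
d(n)&\le\frac{19\,\Omega}{\kappa^2\pi_{\min}^2}
\exp\Bigl(2\kappa\Omega-\frac{p\kappa^2n}4\Bigr).
\label{eq:d1}
\end{align}
If $\beta_i=1$ for all $i$, its eigenvalues are $1$, $1-2p$, and $1-p$, the
last with algebraic multiplicity $2\Omega-2$, and
\begin{align}
d(n)\le4^\Omega e^{-pn/2}.
\label{eq:d2}
\end{align}
\end{theorem}

The statements on eigenvalues are proved in Appendix~\ref{app:A}, and those
on $d(n)$ in Appendix~\ref{app:B}. The target does not appear on the
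right-hand side of Eq.~(\ref{eq:char}). It enters only through
Eq.~(\ref{eq:adm}), which limits the available bias $\kappa$.

\section{Performance Evaluation}
\label{sec:perf}

\subsection{Uniform random walk on a circle}

For $\pi_i=1/\Omega$ the choice $\beta_i=1$ gives $b_i=0$ and
$a_i=i/[(i+1)\Omega]$ for $i<\Omega$, so it is admissible. The nonzero
off-diagonal entries of $\tilde{\mathsf T}$ are then
\begin{align}
T^{(+)}_{i,i+1}=T^{(-)}_{i+1,i}=\frac{p\,i}{i+1},\qquad
\Lambda_i^{(+)}=\Lambda_{i+1}^{(-)}=\frac p{i+1}
\qquad(1\le i<\Omega),\qquad
\Lambda_\Omega^{(+)}=\Lambda_1^{(-)}=p .
\label{eq:unif}
\end{align}

\begin{theorem}\label{th:unif}
Let the target be uniform and let $\Omega\ge3$. The chain in
Eq.~(\ref{eq:unif}) has $\eta=1-p$. Conversely, every IMH chain on the
circle, with any skewness function and any flip probabilities, satisfies
\begin{align}
\eta\ge1-p\exp\bigl(4p^{-1/2}\Omega^{-1/4}\bigr).
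\label{eq:lower}
\end{align}
Consequently, for every fixed $0<\alpha<1$,
\begin{align}
\lim_{\Omega\to\infty}\ \inf_{\text{IMH chains}}\tau_{\rm relax}
=-\frac1{\log(1-\alpha/2)} .
\end{align}
\end{theorem}

The first assertion is contained in Theorem~\ref{th:red}.
Equation~(\ref{eq:lower}) is proved in Appendix~\ref{app:C} in two steps.
Flips act as an electrical resistance, so a large gap forces their mean
probability to be small. When flips are rare, a count of spanning forests
bounds the geometric mean of the numbers $|1-\lambda|$, over the nontrivial
eigenvalues $\lambda$, by $p+o(1)$.

Although one bond is closed, the matrix $\mathsf P$ behind
Eq.~(\ref{eq:unif}) is also a lift of the walk on the whole circle in the
sense of Ref.~\cite{CLP}. To see this, regard $(i,+)$ and $(i+1,-)$ as the
two copies of site $i$. Averaged over these copies, $\mathsf P$ moves to each
neighboring site with probability $1/2$, also for $i=\Omega$. Hence
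$(1-\alpha)\mathsf I+\alpha\mathsf P$ is a two-copy lift of $\mathsf T$
itself, and its eigenvalues are $1$, $1-\alpha$, and $1-2\alpha$.

\subsection{Nonuniform target distributions}

\begin{theorem}\label{th:gen}
In each of the following cases, possibly after a rotation of the labels,
there is an admissible sequence with $\beta_i\ge(1+\kappa)/2$ for all $i$.
\begin{itemize}
\item[(a)] The cumulative distribution is log-concave, that is,
$M_i^2\ge M_{i-1}M_{i+1}$ for $1\le i<\Omega$. Here $\kappa=1$.
\item[(b)] $\pi_{i+1}-2\pi_i+\pi_{i-1}\le2\pi_{\min}^2$ at every site of the
circle. Here $\kappa=\pi_{\min}/\pi_{\max}$.
\item[(c)] $\pi_i=w_{i-1}+w_i$ for positive bond weights $w_i$ on the circle
with $\rho\equiv\max_iw_i/\min_iw_i<3$. Here $\kappa=(3-\rho)/(1+\rho)$.
\end{itemize}
The resulting IMH chain has $\tau_{\rm relax}\le2/(p\kappa^2)$. In case (a)
it has $\eta=1-p$ exactly.
\end{theorem}

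\emph{Proof.} In case (a) take $\beta_i=1$. Then $b_i=0$ and
$a_{i-1}\le\pi_i$. For $i<\Omega$, the remaining condition $a_i\le\pi_i$
reads $\pi_{i+1}/M_{i+1}\le\pi_i/M_i$. This is $m_i\le m_{i+1}$, which is
the hypothesis.

In case (b), rotate the labels so that $\pi_\Omega=\pi_{\min}$ and put
$\hat b_i=(\pi_i-\pi_{\min})/2$. In case (c), rotate them so that $w_\Omega$
is the smallest weight and put $\hat b_i=w_i-w_\Omega$. In both cases
$\hat b_\Omega=0$ and $0\le\hat b_i\le(1-\kappa)\pi_i/2$. Set
$\beta_i=1-m_i\hat b_i/\pi_i$. Then $\beta_i\ge(1+\kappa)/2$ and
$\beta_1=\beta_\Omega=1$, while $b_i=\hat b_i$ for $i\ge2$ and
$b_1=0\le\hat b_1$. Since $1-m_i=\pi_i/M_i\ge\pi_i$, we have for
$2\le i\le\Omega$
\begin{align}
\pi_i-b_i-a_{i-1}=(1-m_i)\bigl[\pi_i-(1+m_i)b_i\bigr]
\ge\pi_i(\pi_i-2b_i)\ge0 .
\label{eq:slack}
\end{align}
This gives the first condition in Eq.~(\ref{eq:adm}), which is trivial for
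$i=1$.

For the second condition with $i<\Omega$, apply Eq.~(\ref{eq:slack}) at
$i+1$ to get
\begin{align}
a_i+b_{i-1}\le\pi_{i+1}-\hat b_{i+1}+\hat b_{i-1}
-\pi_{i+1}(\pi_{i+1}-2\hat b_{i+1}).
\end{align}
In case (b) the right-hand side equals
$(\pi_{i+1}+\pi_{i-1})/2-\pi_{i+1}\pi_{\min}$, which is at most $\pi_i$. In
case (c) its first three terms add up to $\pi_i$. For $i=\Omega$ we need
$b_{\Omega-1}\le\pi_\Omega$. In case (b), the hypothesis at site $\Omega$
gives $b_{\Omega-1}\le\pi_{\min}^2$. In case (c),
$b_{\Omega-1}\le w_{\Omega-1}$. Thus $(\beta_i)$ is admissible, and the last
assertions follow from Theorem~\ref{th:red} and
$1-\sqrt{1-\kappa^2}\ge\kappa^2/2$. \hfill$\square$

Case (a) says that $M_i/\pi_i=\sum_{l=0}^{i-1}\pi_{i-l}/\pi_i$ is
nondecreasing. It therefore contains every nonincreasing sequence
$\pi_1,\ldots,\pi_\Omega$. It also contains every log-concave sequence,
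because each ratio $\pi_{i-l}/\pi_i$ is then nondecreasing in $i$.

Case (b) contains $\pi_i\propto e^{-E(i/\Omega)}$ for all sufficiently large
$\Omega$, whenever $E$ is a fixed continuously differentiable function of
period one. Indeed, the second differences of $\bm\pi$ are
$o(\Omega^{-2})$ uniformly in $i$, whereas $\pi_{\min}^2$ is of order
$\Omega^{-2}$. Thus, however many minima $E$ has,
\begin{align}
\tau_{\rm relax}\le\frac4\alpha\,e^{2(\max E-\min E)}
\qquad\text{for all large }\Omega .
\end{align}
Case (c) needs no smoothness. For example, the weights may be proportional
to arbitrary numbers in $[1,2]$.

\subsection{Comparison of efficiency}

\subsubsection{Convergence rate}

For $\alpha=1/2$, the optimum in Ref.~\cite{SH} has maximal skewness and the
constant flip probability $(1/4)\sin(2\pi/\Omega)$. Its relaxation time is
asymptotic to $2\Omega/\pi$. The chain in Eq.~(\ref{eq:unif}) has
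$\tau_{\rm relax}=1/\log(4/3)=3.47\ldots$ for every $\Omega$.

The gain is also visible at finite times. By Eq.~(\ref{eq:dlower}), the
former chain needs at least $(2/\pi+o(1))\,\Omega\log[1/(2\epsilon)]$ steps
to reach an accuracy $\epsilon\le1/4$. By Eq.~(\ref{eq:d2}), the latter has
\begin{align}
t_{\rm mix}(\epsilon)\le
\Bigl\lceil\frac2p\Bigl(\Omega\log4+\log\frac1\epsilon\Bigr)\Bigr\rceil .
\label{eq:tmix}
\end{align}
This order is optimal for the uniform target when $\alpha$ is fixed,
$\Omega$ is large, and $\epsilon\le1/4$. Any IMH chain has
$d(n)\ge1-(2n+1)/\Omega$ because its moves are local, and it has
$d(n)\ge2^{-n-1}$ for large $\Omega$ by Eqs.~(\ref{eq:dlower}) and
(\ref{eq:lower}).

Equation~(\ref{eq:tmix}) holds throughout case (a). In cases (b) and (c) we
have $\pi_{\min}\ge\kappa/\Omega$ and $\pi_{\min}\ge1/(3\Omega)$,
respectively. Equation~(\ref{eq:d1}) then gives
$t_{\rm mix}(\epsilon)=O(\Omega+\log(1/\epsilon))$, with a constant depending
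only on $\alpha$ and $\kappa$.

\subsubsection{Asymptotic variance}

Consider the chain in Eq.~(\ref{eq:unif}) and a quantity $f(i,\sigma)=f_i$
with $\langle f\rangle=0$. Let $\psi$ solve $(\mathsf I-\mathsf P)\psi=f$.
The asymptotic variance is
$V(f)=(2/p)\langle f\psi\rangle-\langle f^2\rangle$, and
\begin{align}
2\langle f\psi\rangle-\langle f^2\rangle
=\langle\psi^2\rangle-\langle(\mathsf P\psi)^2\rangle
=\frac1\Omega\sum_{i=1}^{\Omega-1}\frac i{(i+1)^2}
\bigl[\psi(i+1,+)-\psi(i,-)\bigr]^2 .
\label{eq:var}
\end{align}
The last expression is the mean variance of $\psi$ after one step of
$\mathsf P$. Put $S_i=f_1+\cdots+f_i$. Summing the equation for $\psi$ over
both copies of the sites $1,\ldots,i$ shows that the bracket equals
$-2(i+1)S_i/i$. The Cauchy-Schwarz inequality gives
$S_i^2\le i(\Omega-i)\langle f^2\rangle$, so Eq.~(\ref{eq:var}) is at most
$2(\Omega-1)\langle f^2\rangle$. Therefore
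\begin{align}
V(f)\le\Bigl(\frac{2\Omega-1}p-1\Bigr)\langle f^2\rangle .
\end{align}
The worst ratio $V(f)/\langle f^2\rangle$ is thus $O(\Omega)$, against order
$\Omega^2$ for the reversible walk. We do not claim an improvement on the
variance-optimal choice of Ref.~\cite{SH}. That choice never flips, and so
its relaxation time is infinite.

\section{Summary and Discussion}
\label{sec:sum}

We have determined the large-$\Omega$ optimum of the relaxation time of the
IMH algorithm for the uniform walk on a circle. It equals
$-1/\log(1-\alpha/2)$ and is attained by flip probabilities that decay
inversely with the distance from one end. The linear growth found with
site-independent parameters is therefore not a limitation of the SDBC. The
reduction to two biased walks extends the bounded relaxation time to the
three classes of targets in Theorem~\ref{th:gen}.

The parameters involve the cumulative sums of the target. The results
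thus describe what two-copy local dynamics can achieve, and they do not by
themselves give a practical sampler for a many-body system. Optimality has
been proved only for the uniform target. We do not know whether a bound on
$\pi_{\max}/\pi_{\min}$ alone guarantees an IMH chain with a bounded
relaxation time.

\appendix

\section{Block triangular form of $\mathsf P$}
\label{app:A}

For a function $f$ write $u_i=f(i,+)$ and $v_i=f(i,-)$, and put
\begin{align}
g_i=u_{i+1}-v_i,\qquad k_i=v_{i+1}-u_i\qquad(1\le i\le\Omega-1).
\end{align}
In this appendix and the next, a variable with an index outside its stated
range is zero. A prime denotes the same quantity for $\mathsf Pf$. By the
definition of $\mathsf P$,
\begin{align}
u_i'=v_i+\frac{a_ig_i-b_{i-1}k_{i-1}}{\pi_i},\qquad
v_i'=u_i+\frac{b_ik_i-a_{i-1}g_{i-1}}{\pi_i}.
\end{align}
With $s_i=1/\pi_i+1/\pi_{i+1}$, subtraction gives
\begin{align}
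g_i'&=(1-b_is_i)k_i+\frac{a_{i+1}}{\pi_{i+1}}g_{i+1}
+\frac{a_{i-1}}{\pi_i}g_{i-1},
\label{eq:g}\\
k_i'&=(1-a_is_i)g_i+\frac{b_{i+1}}{\pi_{i+1}}k_{i+1}
+\frac{b_{i-1}}{\pi_i}k_{i-1}.
\end{align}
We use the identities
\begin{align}
M_is_i=\frac{M_{i-1}}{\pi_i}+\frac{M_{i+1}}{\pi_{i+1}},\qquad
\frac{M_ia_{i-1}}{\pi_i}=\beta_iM_{i-1},\qquad
\frac{M_{i-1}b_i}{\pi_i}=(1-\beta_i)M_i .
\label{eq:id}
\end{align}
The first follows from $M_i-M_{i-1}=\pi_i$. The other two restate
Eq.~(\ref{eq:ab}) and remain true for $i=1$.

Make the invertible change of variables from $(g,k)$ to
\begin{align}
Y_i=M_ik_i+M_{i-1}g_{i-1}\quad(1\le i\le\Omega-1),\qquad
G_i=\frac{\pi_i}{M_i}\,g_{i-1}\quad(2\le i\le\Omega).
\end{align}
Four variables occur in $Y_i'=M_ik_i'+M_{i-1}g_{i-1}'$. By
Eq.~(\ref{eq:id}) their coefficients are
\begin{align*}
g_i&:\quad M_i-a_i\Bigl(M_is_i-\frac{M_{i-1}}{\pi_i}\Bigr)
=(1-\beta_{i+1})M_i,\\
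k_{i+1}&:\quad \frac{M_ib_{i+1}}{\pi_{i+1}}=(1-\beta_{i+1})M_{i+1},\\
k_{i-1}&:\quad M_{i-1}-b_{i-1}\Bigl(M_{i-1}s_{i-1}-\frac{M_i}{\pi_i}\Bigr)
=\beta_{i-1}M_{i-1},\\
g_{i-2}&:\quad \frac{M_{i-1}a_{i-2}}{\pi_{i-1}}=\beta_{i-1}M_{i-2}.
\end{align*}
The last two are absent for $i=1$. The first two vanish for $i=\Omega-1$,
because $\beta_\Omega=1$. Hence $Y$ obeys the closed equation
\begin{align}
Y_i'=\beta_{i-1}Y_{i-1}+(1-\beta_{i+1})Y_{i+1}.
\end{align}

Next substitute $k_i=Y_i/M_i-m_ig_{i-1}$ into Eq.~(\ref{eq:g}). The
coefficient of $g_{i-1}$ becomes
\begin{align}
\frac{a_{i-1}}{\pi_i}-m_i(1-b_is_i)=(1-\beta_i)(\pi_is_i-m_i)
=(1-\beta_i)\frac{\pi_iM_{i+1}}{M_i\pi_{i+1}} .
\end{align}
Multiplication by $\pi_{i+1}/M_{i+1}$ then yields
\begin{align}
G_{i+1}'=\beta_{i+2}G_{i+2}+(1-\beta_i)G_i+c_iY_i,\qquad
c_i=\frac{\pi_{i+1}(1-b_is_i)}{M_iM_{i+1}} .
\end{align}
Since $0\le b_is_i\le2$, we have $|c_i|\le1/\pi_{\min}$. In terms of row
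vectors,
\begin{align}
Y'=Y\mathsf U,\qquad G'=G\mathsf D+Y\mathsf C,
\label{eq:block}
\end{align}
where the only nonzero entries of $\mathsf C$ are $C_{i,i+1}=c_i$.

The kernel of the map $f\mapsto(g,k)$ is spanned by the constant function
and $\chi(i,\sigma)=(-1)^i\sigma$. The map is therefore onto
$\mathbb R^{2\Omega-2}$. Every move of $\mathsf P$ reverses $\chi$, so
$\mathsf P$ has the eigenvalues $1$ and $-1$ on the kernel.
Equation~(\ref{eq:block}) is its action on the quotient space, and this
proves Eq.~(\ref{eq:char}). If all $\beta_i=1$, then
$\mathsf U^{\Omega-1}=\mathsf D^{\Omega-1}=0$, which gives the spectrum
stated in Theorem~\ref{th:red}.

Finally, let $\beta_i\ge(1+\kappa)/2$. For $\zeta\ge1$ define
\begin{align}
\|Y\|_-=\sum_i\zeta^{2\Omega-i}|Y_i|,\qquad
\|G\|_+=\sum_i\zeta^i|G_i|,\qquad
r(\zeta)=\frac{1+\kappa}{2\zeta}+\frac{(1-\kappa)\zeta}2 .
\end{align}
Because $\beta_i/\zeta+(1-\beta_i)\zeta\le r(\zeta)$, and because
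$i+1\le2\Omega-i$ for $i<\Omega$,
\begin{align}
\|Y\mathsf U\|_-\le r(\zeta)\|Y\|_-,\qquad
\|G\mathsf D\|_+\le r(\zeta)\|G\|_+,\qquad
\|Y\mathsf C\|_+\le\frac{\|Y\|_-}{\pi_{\min}} .
\label{eq:contr}
\end{align}
The spectral radii of $\mathsf U$ and $\mathsf D$ are thus at most
$\inf_{\zeta\ge1}r(\zeta)=\sqrt{1-\kappa^2}$. The remaining nontrivial
eigenvalue of $\tilde{\mathsf T}$ is $1-2p\in(0,1-p)$. This proves
Eq.~(\ref{eq:eta}).

\section{Bounds on the total-variation distance}
\label{app:B}

Each of the two classes $\{\chi=\pm1\}$ contains one copy of every site and
has stationary weight $1/2$. Hence
$\Pi f=\langle f\rangle+\langle\chi f\rangle\chi$ replaces $f$ by its average
on each class. The differences of $f$ between consecutive states of a class
are among the $g_i$ and $k_i$, so
\begin{align}
\max|f-\Pi f|\le\sum_i(|g_i|+|k_i|).
\label{eq:osc}
\end{align}
Since $\mathsf P$ preserves $\tilde{\bm\pi}$ and reverses $\chi$, we have
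$\langle\chi\,\mathsf Pf\rangle=-\langle\chi f\rangle$. For $0\le f\le1$ it
follows that
\begin{align}
\max|\Pi\tilde{\mathsf T}^nf-\langle f\rangle|\le\tfrac12(1-2p)^n .
\label{eq:par}
\end{align}

Take $\zeta=1+\kappa$, for which $r(\zeta)=1-\kappa^2/2$, and define the
seminorm
\begin{align}
N(f)=\|G\|_++\frac4{\kappa^2\pi_{\min}}\|Y\|_- .
\end{align}
Equations~(\ref{eq:block}) and (\ref{eq:contr}) give
$N(\mathsf Pf)\le(1-\kappa^2/4)N(f)$, and therefore
$N(\tilde{\mathsf T}^nf)\le e^{-p\kappa^2n/4}N(f)$. If $0\le f\le1$, then
$|G_i|\le1$ and $|Y_i|\le2$, so
\begin{align}
N(f)\le\frac{9\,\Omega\,e^{2\kappa\Omega}}{\kappa^2\pi_{\min}} .
\end{align}
For any $f$ we have $|g_{i-1}|\le|G_i|/\pi_{\min}$ and
$|k_i|\le|Y_i|/\pi_{\min}+|g_{i-1}|$. The right-hand side of
Eq.~(\ref{eq:osc}) is thus at most $2N(f)/\pi_{\min}$. Applying this to
$\tilde{\mathsf T}^nf$ and adding Eq.~(\ref{eq:par}) proves
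Eq.~(\ref{eq:d1}).

Now let all $\beta_i=1$ and let $0\le f\le1$. By Eq.~(\ref{eq:block}), $Y$
vanishes after $\Omega-1$ applications of $\mathsf P$, and $G$ vanishes after
$\Omega-1$ more. Hence $\mathsf P^lf=\Pi\mathsf P^lf$ for $l\ge2\Omega-2$.
For smaller $l$ the two functions differ by at most $1$. We can write
$\tilde{\mathsf T}^n=\mathbb E[\mathsf P^B]$, where $B$ is binomial with
parameters $n$ and $p$. Consequently
\begin{align}
d(n)\le{\rm Prob}[B<2\Omega-2]+\tfrac12(1-2p)^n .
\end{align}
Markov's inequality for $2^{-B}$ bounds the probability by
$4^{\Omega-1}(1-p/2)^n$, and Eq.~(\ref{eq:d2}) follows.

\section{Lower bound on the second-largest eigenvalue}
\label{app:C}

Let $\tilde{\mathsf T}$ be any IMH chain for the uniform target. Indices are
now periodic. Put $q=(1-\eta)/p$. We must show that
$\log q\le4p^{-1/2}\Omega^{-1/4}$, so we may assume $q\ge1$.

The matrix $\mathsf L=(\mathsf I-\tilde{\mathsf T})/p$ has zero row and
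column sums. Its hopping rates are $x_i=\Omega a_i$ and $y_i=\Omega b_i$,
both in $[0,1]$, and its flip rates are
$\ell_i^\pm=\Lambda_i^{(\pm)}/p\le1/p$. Apart from a simple zero, its
eigenvalues $z_1,\ldots,z_{2\Omega-1}$ satisfy ${\rm Re}\,z_j\ge q\ge1$.
Thus $\mathsf L$ has an inverse $\mathsf Z$ on the mean-zero functions, and
\begin{align}
{\rm tr}\,\mathsf Z=\sum_j\frac1{z_j}\le2\Omega .
\label{eq:trace}
\end{align}

\subsection{Bound on the mean flip rate}

Write $u_i=f(i,+)$ and $v_i=f(i,-)$ for a real function $f$, and put
$\Gamma_i=\ell_i^++\ell_i^-$. In the Euclidean inner product,
$(f,\mathsf Lf)=\frac12\sum_ie_i$ with
\begin{align}
e_i=(x_i+y_i)\bigl[(u_{i+1}-u_i)^2+(v_{i+1}-v_i)^2\bigr]
+\Gamma_i(u_i-v_i)^2 .
\end{align}
Define the current
\begin{align}
J_i&=x_i(u_{i+1}-v_i)+y_i(v_{i+1}-u_i)\notag\\
&=x_i(u_{i+1}-u_i)+y_i(v_{i+1}-v_i)+(x_i-y_i)(u_i-v_i).
\label{eq:J}
\end{align}
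By Eq.~(\ref{eq:balance}), the two copies of site $i$ have a common total
exit rate $h_i$. Therefore
\begin{align*}
-(\mathsf Lf)(i,+)&=x_i(u_{i+1}-v_i)-y_{i-1}(v_i-u_{i-1})+h_i(v_i-u_i),\\
-(\mathsf Lf)(i,-)&=y_i(v_{i+1}-u_i)-x_{i-1}(u_i-v_{i-1})+h_i(u_i-v_i),
\end{align*}
and their sum gives
\begin{align}
(\mathsf Lf)(i,+)+(\mathsf Lf)(i,-)=J_{i-1}-J_i .
\label{eq:cont}
\end{align}
We have $x_i^2+y_i^2\le x_i+y_i$ and $|x_i-y_i|\le1$. For $\Gamma_i>0$, the
Cauchy-Schwarz inequality applied to the second line of Eq.~(\ref{eq:J})
thus gives $J_i^2\le(1+1/\Gamma_i)e_i$. Hence
\begin{align}
(f,\mathsf Lf)\ge\frac12\sum_iR_iJ_i^2,\qquad
R_i\equiv\frac{\Gamma_i}{1+\Gamma_i}\in[0,1).
\label{eq:res}
\end{align}

Let $\xi_1,\ldots,\xi_\Omega$ be independent standard normal variables with
arithmetic mean $\bar\xi$. Put $F(i,\sigma)=(\xi_i-\bar\xi)/\sqrt2$ and
$f=\mathsf ZF$. Then $F$ is a standard normal vector in the space of
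mean-zero functions that do not depend on $\sigma$. So
$\mathbb E(F,\mathsf ZF)$ is the sum of the diagonal elements of $\mathsf Z$
over an orthonormal basis of this subspace. The quadratic form of
$\mathsf Z$ is nonnegative, because that of $\mathsf L$ is.
Equations~(\ref{eq:trace}) and (\ref{eq:res}) therefore give
\begin{align}
2\Omega\ge\mathbb E(F,\mathsf ZF)=\mathbb E(f,\mathsf Lf)
\ge\frac12\,\mathbb E\sum_iR_iJ_i^2 .
\label{eq:energy}
\end{align}

Let $d_{ij}\le\Omega/2$ be the distance on the circle. By
Eq.~(\ref{eq:cont}), $J_{i-1}-J_i=\sqrt2(\xi_i-\bar\xi)$, so
\begin{align}
\mathbb E(J_i-J_j)^2=2d_{ij}(1-d_{ij}/\Omega)\ge d_{ij}.
\end{align}
Put $R=\sum_iR_i$ and suppose that $R>1$. At most $2l-1$ sites lie at a
distance less than $l$ from $i$, and each has $R_j<1$. Hence
\begin{align}
\sum_jR_jd_{ij}\ge\sum_{l\ge1}\max\{R-2l+1,0\}\ge\frac{(R-1)^2}4 .
\end{align}
Combining these estimates with
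$R\sum_iR_iJ_i^2\ge\frac12\sum_{i,j}R_iR_j(J_i-J_j)^2$ and
Eq.~(\ref{eq:energy}), we find $2\Omega\ge(R-1)^2/16$. In all cases, then,
$R\le1+\sqrt{32\Omega}\le7\sqrt\Omega$. Since
$\Gamma_i\le(1+2/p)R_i\le5R_i/(2p)$, the mean flip rate satisfies
\begin{align}
\bar\ell\equiv\frac1{2\Omega}\sum_i\Gamma_i\le\frac9{p\sqrt\Omega} .
\label{eq:flip}
\end{align}

\subsection{Bound on the determinant}

We use the directed matrix-tree theorem~\cite{Chaiken} in the following
form. Suppose that a matrix has off-diagonal entries $-r_{st}\le0$ and row
sums $\mu_s\ge0$. Its determinant is then a sum over the spanning forests
whose edges are directed toward the roots. The weight of a forest is the
product of $r_{st}$ over its edges $s\to t$ and of $\mu_s$ over its roots.

Apply this to $\mathsf L+\mu\mathsf I$ with $\mu=\Omega^{-1/2}$. In each
forest, delete the flip edges and declare their starting states to be roots.
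The result is a pair of forests, one in each copy of the circle. The original
forest is determined by this pair and by the set of roots that came from flip
edges. Summing over such sets gives a root $(i,\pm)$ a weight of at most
$\mu+\ell_i^\pm$. All hopping rates are at most $1$, so
\begin{align}
\det(\mathsf L+\mu\mathsf I)\le\prod_{\sigma=\pm}
\det\bigl[\mathsf K+{\rm diag}(\mu+\ell_i^\sigma)\bigr],
\end{align}
where $\mathsf K$ is the Laplacian of the circle with unit rates.

The function $\log\det$ is concave on positive-definite matrices, and
$\mathsf K$ is invariant under rotations. Averaging over the rotations and
over $\sigma$ bounds the right-hand side by
$\det(\mathsf K+\nu\mathsf I)^2$, with $\nu=\mu+\bar\ell$. Define
$\theta>0$ by $2\cosh\theta=2+\nu$, so that $\theta\le\sqrt\nu$. Then
\begin{align}
\det(\mathsf K+\nu\mathsf I)
=\prod_{j=1}^{\Omega}\Bigl(2\cosh\theta-2\cos\frac{2\pi j}\Omega\Bigr)
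=2\cosh(\Omega\theta)-2\le e^{\Omega\sqrt\nu}.
\end{align}
On the other hand,
$\det(\mathsf L+\mu\mathsf I)=\mu\prod_j|z_j+\mu|\ge\mu\,q^{2\Omega-1}$.
It follows that
\begin{align}
\log q\le\frac{2\Omega\sqrt\nu+\frac12\log\Omega}{2\Omega-1}.
\end{align}
Equation~(\ref{eq:flip}) gives $\nu\le10/(p\sqrt\Omega)$. Using also
$2\Omega-1\ge5\Omega/3$ and $\log\Omega\le\Omega^{3/4}/2$, we obtain
\begin{align}
\log q\le\Bigl(\frac{6\sqrt{10}}{5\sqrt p}+\frac3{20}\Bigr)\Omega^{-1/4}
\le4p^{-1/2}\Omega^{-1/4}.
\end{align}
This proves Eq.~(\ref{eq:lower}) and completes the proof of
Theorem~\ref{th:unif}.

\begin{thebibliography}{99}

\bibitem{DHN} P. Diaconis, S. Holmes, and R. M. Neal,
\emph{Analysis of a nonreversible Markov chain sampler},
Ann. Appl. Probab. \textbf{10}, 726 (2000).

\bibitem{CLP} F. Chen, L. Lov\'asz, and I. Pak,
\emph{Lifting Markov chains to speed up mixing},
in Proceedings of the 31st ACM Symposium on Theory of Computing (1999),
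p.~275.

\bibitem{TCV} K. S. Turitsyn, M. Chertkov, and M. Vucelja,
\emph{Irreversible Monte Carlo algorithms for efficient sampling},
Physica D \textbf{240}, 410 (2011).

\bibitem{SH} Y. Sakai and K. Hukushima,
\emph{Eigenvalue analysis of an irreversible random walk with skew detailed
balance conditions}, Phys. Rev. E \textbf{93}, 043318 (2016).

\bibitem{GO} K. K. Gade and M. L. Overton,
\emph{Optimizing the asymptotic convergence rate of the
Diaconis-Holmes-Neal sampler}, Adv. Appl. Math. \textbf{38}, 382 (2007).

\bibitem{DM} P. Diaconis and L. Miclo,
\emph{On the spectral analysis of second-order Markov chains},
Ann. Fac. Sci. Toulouse Math. \textbf{22}, 573 (2013).

\bibitem{RMK} G. Robichon, C. Monthus, and W. Krauth,
\emph{Markov chains at the onset of non-reversibility}, arXiv:2609.05183.

\bibitem{EL} A. Eberle and F. L\"orler,
\emph{Relaxation times of non-reversible Markov processes},
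arXiv:2607.10801.

\bibitem{Dubail} B. Dubail,
\emph{Flow Poincar\'e inequalities for non-reversible Markov chains and
application to persistent Metropolis chains}, arXiv:2612.14512.

\bibitem{DE} H. Dietert and J. Evans,
\emph{Finding the jump rate for fastest decay in the Goldstein-Taylor
model}, arXiv:2103.10064.

\bibitem{MS} J. C. Mehta and L. J. Schulman,
\emph{Edge expansion and spectral gap of nonnegative matrices},
arXiv:1909.12497.

\bibitem{CC} C. Castro and S. J. Cox,
\emph{Achieving arbitrarily large decay in the damped wave equation},
SIAM J. Control Optim. \textbf{39}, 1748 (2001).

\bibitem{AH} O. Angel and A. E. Holroyd,
\emph{Perfect shuffling by lazy swaps}, arXiv:1802.05200.

\bibitem{IM} E. Ishiwata and Y. Muroya,
\emph{Improved SOR method with orderings and direct methods},
Japan J. Indust. Appl. Math. \textbf{16}, 175 (1999);
\emph{On the optimal relaxation parameters to the improved SOR method with
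orderings}, Tokyo J. Math. \textbf{25}, 49 (2002).

\bibitem{Chaiken} S. Chaiken,
\emph{A combinatorial proof of the all minors matrix tree theorem},
SIAM J. Algebraic Discrete Methods \textbf{3}, 319 (1982).

\end{thebibliography}

\end{document}
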